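# A Depth-Independent Number of Layers Reproduces Full Federated Fine-Tuning of Analytic Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning (FL) can often afford to tune only a few layers of a pre-trained model. We determine how many layers are needed to reproduce full fine-tuning in residual networks with $L$ layers of $M$ bounded analytic units, scaled by $1/(LM)$ and pre-trained from an i.i.d. initialization. Losses are smooth and Lipschitz, the total step size is bounded, and gradients are clipped unless fine-tuning is nearly linear. We construct a random choice of $R$ layers, each with a gain that rescales its update, using only $L$ and $R$. Federated averaging on these layers matches the predictions of full fine-tuning with root-mean-square error

$$O\big(e^{-cR}+\delta/R+1/\sqrt{MR}\big),$$

where $\delta=1$ is ordinary fine-tuning and $\delta=0$ is linearized fine-tuning. The constants do not depend on the depth, the dimension, the number of clients or their data. For $L\ge16R$, this rate is optimal in the worst case, up to the constant in the exponent, among all models that change $R$ layers. If the tuned parameters enter each layer linearly and clients take one local step, independent selections by $N$ equally weighted clients divide the bound by $\sqrt N$. The proof rests on showing that training leaves a wide residual network analytic in the layer index.

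## 1 Introduction

Federated learning (McMahan et al., 2017) lets many clients adapt a foundation model without pooling their data. A client usually cannot update and upload the whole model, so it tunes a few layers and freezes the others. Sun et al. (2024) study this *selective layer fine-tuning* and find that it can lose very little. On CIFAR-10, one selected layer per client and epoch gives 95.47% accuracy, against 95.43% for full fine-tuning.

Their analysis does not explain this. It treats layers as arbitrary blocks of coordinates and gives an error floor with two terms: the gradient of the unselected layers, and the disagreement among clients. If a deep model spreads its gradient over many layers, the first term is almost the entire gradient. For a fixed selection and an arbitrary smooth objective, that loss is unavoidable. An explanation must therefore use the structure of a trained network.

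We give one for residual networks with bounded analytic units, trained from an i.i.d. initialization for a bounded total step size. Different layers of such a network have unrelated weights. Yet their effects on the output depend analytically on the layer index, up to a fluctuation that vanishes with the width. Full fine-tuning averages these effects over depth, so layer selection becomes a problem of numerical integration.

Under the assumptions of Section 4.1, our contributions are the following.

- **The number of layers needed.** A fixed, data-independent selection of $O(\log(1/\epsilon)+\delta/\epsilon+1/(M\epsilon^2))$ layers with rescaled updates reproduces full fine-tuning to accuracy $\epsilon$. This covers feature learning in both training stages and needs no similarity among clients. For small $\epsilon$ and sufficiently deep networks, each term is necessary in the worst case.
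- **When clients should agree.** If the tuned parameters enter each layer linearly, clients with unequal budgets can select independently, and with one local step their errors add in squares. If all parameters are tuned, disjoint selections can force an error of order $\delta$ on every method that combines the clients' layer gradients linearly.
- **The error floor.** In linearized fine-tuning with a fixed number of outputs, the squared gradient norm over *all* layers has a floor of order $e^{-cR}+1/\sqrt{MR}$, with no bound on the fine-tuning time. On one such instance, the gradient-norm rule of Sun et al. needs training time $\Omega((L/R)^2)$, while ours needs a time independent of $L$.

## 2 Related Works

Layers have been selected by position or gradient statistics (Lee et al., 2023; Sun et al., 2024) and at random (Pan et al., 2024). Yu et al. (2024) drop parameter updates at random and rescale the rest. Analyses of partial training in FL rely on covering the parameters or on assumptions about masked gradients (Zhou et al., 2023; Wang et al., 2024; Dabaja and El-Azouzi, 2026). Rahimi Afzal et al. (2026) assess a selection through its tangent kernel, and Xu et al. (2026) through a quadratic approximation. We bound the distance to full fine-tuning in advance, in a regime where almost all layers are never trained.

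Our network model comes from the mean-field theory of residual networks (Lu et al., 2020; Ding et al., 2022). The closest result is by Chizat (2025), who shows that a network trained from scratch is within $O(1/L+1/\sqrt{LM})$ of its infinite-depth limit. Our two polynomial terms have the same form. The exponential term, the comparison within one pre-trained network and the lower bounds over all selections do not follow from that result. Lipschitz regularity in depth appears there and in Marion et al. (2024), whereas we control differences of every order. Gibson and Reisinger (2026) show that outputs of trained residual networks can converge faster than hidden states, and a similar distinction matters here.

We also borrow several techniques. The selection is an instance of sub-isotropic rounding (Bansal, 2019), which is related to balanced sampling (Deville and Tillé, 2004). Iterated Cauchy estimates for near-identity maps come from backward error analysis (Benettin and Giorgilli, 1994). Integrating the first-order effect of a perturbation to high order is the idea behind the splitting methods of McLachlan (1995).

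## 3 Problem Formulation

We write $|\cdot|$ for Euclidean and operator norms, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

**Pre-trained model.** On input $x\in\mathbb R^d$, the network computes

$$h^\circ_1=x,\qquad h^\circ_{l+1}=h^\circ_l+\tfrac1L\Phi_l(h^\circ_l),\qquad \Phi_l(h)=\frac1M\sum_{j=1}^M\phi(h,z_{l,j}),\qquad l\in[L].$$

The parameters $z_{l,j}$ start i.i.d. from an arbitrary law $\mu$. They are then pre-trained by mini-batch SGD with learning rates $LM\eta'_k$. In this scaling, individual units move by order one (Chizat, 2025).

**Fine-tuned model.** Each unit has a tunable vector $\theta_{l,j}$, and each layer has a *gain* $\omega_l$. With $h_1=x$, let

$$h_{l+1}=h_l+F_l(h_l),\qquad F_l=\tfrac1L\Phi_l+\delta\,\omega_l\Psi_l(\cdot\,;\theta_l),\qquad \Psi_l(h;\theta_l)=\frac1M\sum_j\psi(h,z_{l,j},\theta_{l,j}),\tag{1}$$

where $\psi(h,z,0)=0$. The prediction is

$$u(x)=h^\circ_{L+1}+(h_{L+1}-h^\circ_{L+1})/\delta .$$

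Here $\delta\in[0,1]$ is the laziness scale of Chizat et al. (2019). At $\delta=1$, $u$ is the network output. At $\delta=0$, it is defined as the limit with $\psi$ fixed. Two choices of $\psi$ are of interest.

- *All parameters:* $\psi=[\phi(h,z+\delta\theta)-\phi(h,z)]/\delta$ for $\delta>0$. Gain $1/L$ gives the usual model with weights $z+\delta\theta$. Any other gain rescales the difference between the tuned and pre-trained blocks, so both are kept at a selected layer.
- *Linear parameters:* $\psi$ is linear in $\theta$, as when output projections are tuned or the blocks are linearized. The gain can then be absorbed into $\theta_l$. For $\delta>0$, the network is still nonlinear in $\theta$.

Let $J_l=\partial h_{L+1}/\partial h_l$. For a sample $\xi$ with input $x$ and loss $\ell$, define

$$b_l=J_l^\top\nabla\ell(u(x);\xi),\qquad g_{l,j}=\partial_\theta\psi(h_l,z_{l,j},\theta_{l,j})^\top\mathsf c(b_{l+1}),\tag{2}$$

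where $\mathsf c(b)=b/\sqrt{1+|b|^2/\beta^2}$ clips at level $\beta\in[1,\infty]$. For $\beta=\infty$, the gradient of the loss in $\theta_{l,j}$ is $\omega_lg_{l,j}/M$.

**Selective layer fine-tuning in FL.** There are $N$ clients, with weights $\alpha_i>0$ that sum to one. A *selection* for client $i$ is a probability vector $\mathbf w_i=(w_{i,l})_{l\in[L]}$ with at most $R_i\le L$ nonzero entries. It is fixed throughout training.

> **Algorithm 1: Selective layer fine-tuning with gains**
>
> Set $\theta=0$ and $\omega_l=\sum_i\alpha_iw_{i,l}$. For each of $T$ epochs:
>
> 1. The server sends $\theta$ to all clients.
> 2. Client $i$ takes $\tau$ steps $\theta_l\leftarrow\theta_l-\eta\,(w_{i,l}/\omega_l)\,g_l$ on the layers with $w_{i,l}>0$. Here $g_l$ is the mini-batch average of (2).
> 3. The server averages the local models with weights $\alpha_i$.

*Full fine-tuning* is the case $w_{i,l}=1/L$, which is ordinary federated averaging. Its quantities carry a bar. Both runs use the same pre-trained model and the same mini-batches. Unless stated otherwise, the batches of both training stages are arbitrary and fixed in advance. Expectations are over the initialization and the selections, and the selections are independent of the initialization.

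## 4 How Many Layers Are Enough?

### 4.1 Theoretical Analysis

Fix constants $B,H\ge1$ and $\rho>0$.

**Assumption 4.1 (Analytic units).** The maps $\phi$ and $\partial_\theta\psi$ extend holomorphically to all arguments whose imaginary part has norm less than $\rho$. They are bounded by $B$ there.

For example, $\mathsf n(y)=y/\sqrt{1+y^\top y}$ is holomorphic and bounded by one for $|\mathrm{Im}\,y|<1/2$, in every dimension. Hence the assumption holds for normalized neurons $\phi(h,(a,v))=\mathsf n(v)\sigma(\mathsf n(a)^\top\mathsf n(h))$ with a real-analytic activation such as tanh, GELU or SiLU. When all parameters are tuned, the condition on $\psi$ follows from the one on $\phi$ after adjusting $B$ and $\rho$, uniformly in $\delta$.

**Assumption 4.2 (Losses).** In both training stages, $\nabla\ell(\cdot\,;\xi)$ is bounded by $B$ and is $B$-Lipschitz.

**Assumption 4.3 (Bounded training).** We have $\sum_k\eta'_k\le H$ and $\eta\tau T\le H$. Either $\beta\le B$, or $\beta=\infty$ and $\delta\le\delta_0$, where $\delta_0=\delta_0(B,\rho,H)>0$ is fixed in Lemma A.1.

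In the upper bounds, $C$ and $c$ denote positive constants that depend only on $(B,\rho,H)$.

The first lemma describes how the effect of a layer varies with its index. Let $\Delta$ be the forward difference in $l$.

**Lemma 4.4 (Analyticity in depth).** *Let Assumptions 4.1–4.3 hold. Evaluate any local or global model of the full run on any fixed sample. Let $(v_l)$ be any parameter iterate $(\bar\theta_l)$ or mini-batch gradient $(\bar g_l)$ of that run. Let $G_l$ be one of*

$$\Psi_l(\bar h_l;v_l),\qquad \nabla\Psi_l(\bar h_l;v_l)^\top\bar b_{l+1},\qquad \bar J_{l+1}\Psi_l(\bar h_l;v_l).\tag{3}$$

*There is a deterministic sequence $G^\infty_l$ such that $|G_l|,|G_l^\infty|\le C$ and*

$$\|G_l-G_l^\infty\|_2\le\frac C{\sqrt M},\qquad |\Delta^nG_l^\infty|\le C\Big(\frac{Cn}L\Big)^n\quad(n\ge1,\ l+n\le L).\tag{4}$$

The proof is in Appendix A.1. The second bound is the discrete form of Cauchy's estimate for an analytic function of $l/L$. It suggests choosing a selection that integrates piecewise polynomials exactly.

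The *$P$-partition* of $[L]$ has cells $\{l:(p-1)L/P<l\le pL/P\}$ for $p\in[P]$. Let $V_n\subseteq\mathbb R^L$ be spanned by:

- the indicators of the cells of the $n$-partition;
- for each $s\ge1$, the piecewise polynomials of degree less than $\lfloor n/4^s\rfloor$ on the $2^s$-partition.

Then $\dim V_n\le n+\sum_{s\ge1}n2^{-s}=2n$.

**Definition 4.5.** Put $n=\max\{1,\lfloor R/5\rfloor\}$. A random probability vector $\mathbf w$ with at most $R$ nonzero entries is *$R$-balanced* if

$$\mathbb E\,\mathbf w=\mathbf 1/L,\qquad \mathbf w-\mathbf 1/L\perp V_n,\qquad \mathrm{Cov}(\mathbf w)\preceq\frac{2}{nL}I.\tag{5}$$

Section 4.2 constructs such a vector for every $R\le L$. Write

$$\varepsilon(R)=e^{-cR}+\frac\delta R+\frac1{\sqrt{MR}},$$

and let $u^t$ be the global predictor after $t$ epochs.

**Theorem 4.6.** *Under Assumptions 4.1–4.3, the following hold for every input $x$ and every $t\le T$.*

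*(a) If all clients share one $R$-balanced selection, then*

$$\|u^t(x)-\bar u^t(x)\|_2\le C\,\varepsilon(R).$$

*(b) If $\psi$ is linear in $\theta$ and the clients draw independent $R_i$-balanced selections, then*

$$\|u^t(x)-\bar u^t(x)\|_2\le C\Big(\sum_i\alpha_i^2\varepsilon(R_i)^2\Big)^{1/2}+C\eta(\tau-1)\sum_i\alpha_i\varepsilon(R_i).$$

*(c) If the pre-trained weights are replaced by arbitrary fixed weights, both statements hold with $R^{-1/2}$ in place of $\varepsilon(R)$.*

The proof is in Appendix A.2.

*Remark 4.7.* The term $e^{-cR}$ is the integration error for the analytic part of (3). The term $1/\sqrt{MR}$ is the sampling error of the selected units. The term $\delta/R$ arises because hidden states see only partial sums over depth. These sums are integrated less accurately, and their errors feed back into the output with strength $\delta$.

For linearized fine-tuning, the bound on the fine-tuning time can be dropped. Let $\mathcal D_i$ be the data distribution of client $i$, let $\mathcal D=\sum_i\alpha_i\mathcal D_i$, and put

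$$f(\theta)=\mathbb E_{\xi\sim\mathcal D}\,\ell(u(x);\xi),\qquad \|\nabla f\|^2=\frac1{LM}\sum_{l=1}^L\sum_{j=1}^M|\mathbb E_{\xi\sim\mathcal D}\,g_{l,j}|^2.$$

The second quantity is the rate at which full fine-tuning would decrease $f$. It includes the frozen layers.

**Theorem 4.8.** *Let $\delta=0$ and $\beta=\infty$, and let $\psi$ be linear in $\theta$. Let Assumptions 4.1–4.3 hold without the bound on $\eta\tau T$. Suppose that $\ell\ge0$ depends on $m$ fixed output coordinates and that fine-tuning batches are drawn afresh from $\mathcal D_i$. With $R_i$-balanced selections, shared or independent,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{\mathbb Ef(0)}{\eta\tau T}+C\eta\tau+C\sqrt m\sum_i\alpha_i\Big(e^{-cR_i}+\frac1{\sqrt{MR_i}}\Big).$$

The proof is in Appendix A.3. The gradients of the frozen layers become small although those layers are never updated. The bound has no term for disagreement among clients.

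### 4.2 Layer Selection Strategy

The following construction adapts the rounding method of Bansal (2019). It uses no information about the model or the data.

**Proposition 4.9.** *An $R$-balanced selection exists for all $1\le R\le L$.*

*Proof.* If $n=1$, put all the mass on one uniformly random layer. Otherwise $L\ge R\ge5n$. Start from $\mathbf w=\mathbf 1/L$, and let $A=\{l:0<w_l<1/n\}$. While $|A|\ge4n$, take the following step.

Let $W$ be the space of vectors supported on $A$ and orthogonal to $V_n$. Then $\dim W\ge|A|/2$. We claim that some $\Sigma\succeq0$ with trace one and range in $W$ satisfies $\Sigma\preceq2\,\mathrm{diag}\,\Sigma$.

By the minimax theorem and continuity, it suffices to find, for each $Y\succ0$ on $\mathbb R^A$, a nonzero $v\in W$ with $v^\top Yv\le2v^\top(\mathrm{diag}\,Y)v$. The matrix $(\mathrm{diag}\,Y)^{-1/2}Y(\mathrm{diag}\,Y)^{-1/2}$ has trace $|A|$, so fewer than $|A|/2$ of its eigenvalues exceed two. The inequality therefore holds on a subspace of dimension greater than $|A|/2$. That subspace meets $W$ nontrivially, which proves the claim.

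Write $\Sigma=\sum_s\pi_sv_sv_s^\top$ with $\pi_s>0$ and unit vectors $v_s\in W$. Let $a_s^\pm>0$ be maximal such that $\mathbf w\pm a_s^\pm v_s\in[0,1/n]^L$. Pick $s$ with probability proportional to $\pi_s/(a_s^+a_s^-)$. Move to $\mathbf w\pm a_s^\pm v_s$ with probability $a_s^\mp/(a_s^++a_s^-)$. This step has mean zero and covariance proportional to $\Sigma$, and it removes an element from $A$.

After at most $L$ steps, $|A|<4n$. The total mass is still one because $\mathbf 1\in V_n$, so at most $n$ entries equal $1/n$. Thus the support has size at most $5n\le R$. Every step preserves the first two properties in (5). Finally, martingale increments are orthogonal and $\mathbb Ew_l^2\le1/(nL)$, so

$$\mathrm{Cov}(\mathbf w)\preceq2\,\mathrm{diag}\,\mathrm{Cov}(\mathbf w)\preceq\frac2{nL}I.\qquad\square$$

## 5 Comparisons

### 5.1 Comparison with All Selections

For a test distribution $\nu$, let $\mathrm{Err}^2=\int\|u(x)-\bar u^T(x)\|_2^2\,d\nu(x)$. In a *gradient-span method*, each $\theta_l$ is a linear combination of layer-$l$ gradients computed by clients that selected $l$. These gradients may be evaluated at arbitrary models. In the next theorem, the layers, gains and coefficients may be chosen with full knowledge of the network and the data.

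**Theorem 5.1.** *There are absolute constants $B,\rho,C,c>0$ with the following property. For every $M\ge1$, $\delta\in[0,1]$ and $\beta\in[1,\infty]$, each statement below holds for some $\nu$ and some instance satisfying Assumptions 4.1–4.2, with no pre-training steps and $\eta=\tau=T=1$.*

*(a) Let $L\ge16R$, with any client weights. For a linear $\psi$, every model (1) in which at most $R$ of the $\theta_l$ are nonzero has*

$$\mathrm{Err}\ge c\big(e^{-CR}+\delta/R+1/\sqrt{MR}\big).$$

*(b) Let $L\ge2\max_iR_i$, with any client weights. For a linear $\psi$, every gradient-span method in which client $i$ uses at most $R_i$ layers in total has*

$$\mathrm{Err}^2\ge c\sum_i\alpha_i^2\big(e^{-CR_i}+1/(MR_i)\big).$$

*(c) Let two equally weighted clients tune all parameters, with $\delta>0$. Every gradient-span method in which they use disjoint sets of layers has $\mathrm{Err}\ge c\delta$.*

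The proof is in Appendix B.1. Up to the constant in the exponent, part (a) matches Theorem 4.6(a). In the same sense, part (b) matches Theorem 4.6(b) for every such budget profile when $\delta=0$ and $\tau=1$.

These results also clarify the role of agreement. For linear parameters, $\tau=1$ and equal weights and budgets, independent selections have error $O(\varepsilon(R)/\sqrt N)$. The lower bound for a shared selection does not decrease with $N$, so agreement is costly there. When all parameters are tuned, the clients' updates interact inside a layer. Part (c) shows that disjoint selections can miss this interaction, whatever their size.

### 5.2 Comparison with Gradient-Norm Selection

Problem (P1) of Sun et al. (2024) selects layers in each epoch. It maximizes the sum of squared local gradient norms, minus $\lambda$ times a penalty for disagreement.

**Proposition 5.2.** *For all $L\ge2$, $R\le L$ and $M$, there is a two-client instance of Theorem 4.8, with $m=1$ and absolute constants, that has the following property. Run the algorithm of Sun et al. with budget $R$, any $\lambda\ge0$, gains $1/L$, and steps $\theta_l\leftarrow\theta_l-\tilde\eta g_l$ with $0\le\tilde\eta\le\eta L/R$. Then $\|\nabla f(\theta^t)\|\ge c$ whenever $\eta\tau t\le(L/R)^2$.*

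The proof is in Appendix B.2. On the same instance with $M\ge C\epsilon^{-2}$, Theorem 4.8 gives average squared gradient norm at most $\epsilon$ with $R=O(\log(1/\epsilon))$ and $\eta\tau T=O(1/\epsilon)$, at every depth $L\ge R$.

## 6 Conclusions

For analytic residual networks with bounded training, the worst-case cost of tuning $R\le L/16$ layers is

$$e^{-\Theta(R)}+\Theta\big(\delta/R+1/\sqrt{MR}\big).$$

A selection that is balanced over depth attains this rate without measuring any gradient.

Several limits should be kept in mind. The constants come from nested Grönwall arguments and grow very fast with $H$, so the bounds give rates and not numerical guarantees at current depths. ReLU units are excluded, and we report no experiments. The backward pass must still reach the lowest selected layer. The lower bounds count all layers ever changed, so they do not limit schedules that rotate through the model. For independent selections, we have not matched the terms involving $\delta$ or $\tau-1$.

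## A Upper Bounds: Full Proofs

### A.1 Useful Lemmas

Write $|\theta_l|_\infty=\max_j|\theta_{l,j}|$. By Cauchy's estimate, the derivatives of $\phi$ and $\partial_\theta\psi$ up to order three are bounded by $C$ on the strip of width $\rho/2$. In particular, as functions of $h\in\mathbb R^d$,

$$\|\Phi_l\|_{C^2}\le C,\qquad \|\Psi_l(\cdot\,;\theta_l)-\Psi_l(\cdot\,;\theta'_l)\|_{C^2}\le C|\theta_l-\theta'_l|_\infty.\tag{6}$$

The map $\mathsf c$ is 1-Lipschitz. On $|\mathrm{Im}\,b|<1/2$ it is holomorphic and bounded by $2|b|$.

Number the local steps consecutively across epochs. Let $\theta_i^k$ be the model of client $i$ before step $k$, which is the global model when $\tau$ divides $k$. Then

$$\omega_l\theta^k_{i,l}=-\eta\sum_{k'<k}\sum_{i'}a^{k,k'}_{i,i'}\,w_{i',l}\,g^{k'}_{i',l}.\tag{7}$$

Here $a^{k,k'}_{i,i'}=\alpha_{i'}$ if step $k'$ belongs to a completed epoch. For the remaining steps, of which there are at most $\tau-1$, it equals $\mathbf 1\{i'=i\}$. In both cases $\sum_i\alpha_ia^{k,k'}_{i,i'}=\alpha_{i'}$.

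#### A.1.1 Uniform Bounds

**Lemma A.1.** *Put $\lambda_l=1/L+\omega_l+w_{i,l}$, so that $\sum_l\lambda_l=3$. For every model $\theta_i^k$ and every sample,*

$$\omega_l|\theta_l|_\infty,\ \|F_l\|_{C^2}\le C\lambda_l,\qquad |J_l|,\ |b_l|,\ |g_l|_\infty\le C,\qquad |h_l-h_l^\circ|\le C\delta .$$

*Proof.* Suppose $|\mathsf c(b)|\le\Lambda$ in all earlier steps. Then (7) gives $\omega_l|\theta_l|_\infty\le BH\Lambda\lambda_l$. By (6), $|J_l|\le\exp(C_1+C_1\delta\Lambda)$ for a constant $C_1=C_1(B,\rho,H)$.

If $\beta\le B$, we may take $\Lambda=B$. Otherwise take $\Lambda=Be^{C_1+1}$ and $\delta_0=1/(C_1\Lambda)$. Then $|b_l|\le\Lambda$ in the current step, which closes the induction. The remaining bounds follow from (2), (6) and the discrete Grönwall inequality. $\square$

For the full run, $\lambda_l=3/L$, and hence $|\bar\theta_l|_\infty\le C$.

#### A.1.2 Proof of Lemma 4.4

**The infinite-width run.** Repeat pre-training and full fine-tuning at the same depth, replacing each average over units by an expectation over the initial value $z^0\sim\mu$. This defines deterministic states, step by step, which we mark by $\infty$. Lemma A.1 holds for them with the same proof. Let $G_l^\infty$ be (3) in this run.

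Let $(\hat z_{l,j},\hat\theta_{l,j})$ be the unit that has the same initial value as unit $(l,j)$ but is updated using the deterministic states. For fixed $l$, these units are i.i.d.

**Finite-width error.** For a model of the pre-training run or the full run, put

$$\mathsf d=\Big\|\max_{l,j}\big(|z_{l,j}-\hat z_{l,j}|+|\bar\theta_{l,j}-\hat\theta_{l,j}|\big)\Big\|_2 .$$

Every state we need obeys a forward or backward recursion whose increment at layer $l$ is

$$\frac1{LM}\sum_j\Gamma(y,s_l,z_{l,j},\bar\theta_{l,j}).$$

Here $y$ is the current state, and $s_l$ collects states computed earlier. In order of computation, the recursions are:

1. the state $h^\circ$, with $\Gamma=\phi$;
2. the state $q=(\bar h-h^\circ)/\delta$, with $\Gamma=\int_0^1\partial_h\phi(h^\circ+t\delta q,z)q\,dt+\psi(h^\circ+\delta q,z,\theta)$, a formula that also covers $\delta=0$;
3. the backward state $\bar b$, with $\Gamma=(\partial_h\phi+\delta\partial_h\psi)^\top\bar b$, started from $\nabla\ell(h^\circ_{L+1}+q_{L+1};\xi)$;
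4. a tangent vector $y$, with $\Gamma=(\partial_h\phi+\delta\partial_h\psi)y$, started at any layer.

Pre-training is the case $\theta=0$. The vectors $q,\bar b,y,\bar\theta$ are bounded, and on that range each $\Gamma$ is bounded and Lipschitz.

Subtract the infinite-width recursion. The difference of the increments consists of Lipschitz terms and $1/L$ times an average of $M$ bounded, centered, i.i.d. vectors. That average has $L^2$ norm at most $C/\sqrt M$. Grönwall's and Minkowski's inequalities give

$$\Big\|\max_l|y_l-y_l^\infty|\Big\|_2\le C\Big(\|y_{\rm start}-y^\infty_{\rm start}\|_2+\Big\|\max_l|s_l-s_l^\infty|\Big\|_2+\mathsf d+M^{-1/2}\Big).\tag{8}$$

Thus the first three recursions have error at most $C(\mathsf d+M^{-1/2})$.

The update of a unit is Lipschitz in the unit and in these states. A step of size $\eta$, or $\eta'_k$, therefore increases $\mathsf d$ by at most $C(\mathsf d+M^{-1/2})$ times the step size. Averaging does not increase the largest value of $\mathsf d$ among the clients. The total step size is at most $2H$, so $\mathsf d\le C/\sqrt M$ throughout.

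The first two sequences in (3) are averages over $j$ of bounded Lipschitz functions of these units and states. They therefore have error at most $C/\sqrt M$. For the third, apply (8) to the tangent recursion started at layer $l+1$ from $\Psi_l(\bar h_l;v_l)$. This proves the first bound in (4).

**Depth as an autonomous system.** Let $U_l$ list the pairs $(h_l^\infty,b_{l+1}^\infty)$ for every sample processed in either training stage and for the sample in the lemma. For that last sample, also include $J_{l+1}^\infty$. The norm of such a list is the largest norm of its entries.

The entire history of a unit in layer $l$ is determined by $z^0$ and $U_l$, through a recursion that does not involve $l$. The law of $z^0$ is also the same in every layer. Hence there are maps $\mathcal A,\mathcal B,\mathcal G$, independent of $l$, such that

$$U_{l+1}=U_l+\tfrac1L\big[\mathcal A(U_l)+\mathcal B(U_{l+1})\big]\quad(l<L),\qquad G_l^\infty=\mathcal G(U_l).\tag{9}$$

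Here $\mathcal A$ updates the forward entries and $\mathcal B$ updates the backward entries.

Let $\Omega_s$ be the open complex $s$-neighborhood of $\{U_1,\dots,U_L\}$. Run the recursion for a unit with $U_l$ replaced by a complex list at distance less than $3r$. As long as all arguments stay in the strips of width $\min\{\rho/2,1/4\}$, Grönwall's inequality keeps the complex iterates within $Cr$ of the real ones. For a small constant $r=r(B,\rho,H)$, induction shows that they never leave those strips. The iterates are therefore holomorphic in $U$. Taking expectations over $z^0$ shows that $\mathcal A,\mathcal B,\mathcal G$ are holomorphic and bounded by $C$ on $\Omega_{3r}$.

**Higher differences.** Suppose that $L$ exceeds a sufficiently large constant. For $U\in\Omega_r$, the map

$$U'\mapsto U+\tfrac1L[\mathcal A(U)+\mathcal B(U')]$$

is a contraction of the closed ball of radius $r$ around $U$. Its fixed point $\mathcal T(U)$ is holomorphic in $U$, being a uniform limit of Picard iterates. It satisfies $|\mathcal T(U)-U|\le C_0/L$. By (9) and uniqueness, $\mathcal T(U_l)=U_{l+1}$.

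Put $\kappa=r/(2n)$ and $C_2=4C_0/r$, and suppose that $C_2n\le L$. Then $C_0/L\le\kappa/2$. For $\mathcal F$ holomorphic on $\Omega_s$, with $\kappa<s\le r$, Cauchy's estimate along the segment from $U$ to $\mathcal T(U)$ gives

$$\sup_{\Omega_{s-\kappa}}|\mathcal F\circ\mathcal T-\mathcal F|\le\frac{C_0}L\cdot\frac2\kappa\sup_{\Omega_s}|\mathcal F|=\frac{C_2n}L\sup_{\Omega_s}|\mathcal F|.$$

Applying this $n$ times, starting from $\mathcal G$ on $\Omega_r$, yields $|\Delta^nG_l^\infty|\le C(C_2n/L)^n$. If $C_2n>L$, or if $L$ is bounded by a constant, the trivial bound $|\Delta^nG_l^\infty|\le2^nC$ already implies (4). $\square$

#### A.1.3 Integration over Depth

**Lemma A.2.** *Let $G$ satisfy the conclusions of Lemma 4.4, and let $\mathbf w$ be $R$-balanced and independent of $G$. Then*

$$\Big\|\sum_l(w_l-\tfrac1L)G_l\Big\|_2\le C\big(e^{-cR}+(MR)^{-1/2}\big).\tag{10}$$

*Let $X_l=\sum_{m<l}(w_m-1/L)G_m$, or the corresponding sum over $m>l$. Then*

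$$\max_l\|X_l\|_2+\Big\|\sum_lw_l|X_l|\Big\|_2\le C\big(R^{-1}+(MR)^{-1/2}\big).\tag{11}$$

*Proof.* Note that $n\ge R/10$. Let $G'$ be independent of $\mathbf w$, and let $Q$ be a deterministic sequence whose coordinates lie in $V_n$. Applying (5) to each coordinate gives

$$\Big\|\sum_l(w_l-\tfrac1L)G'_l\Big\|_2^2\le\frac2{nL}\sum_l\|G'_l-Q_l\|_2^2.\tag{12}$$

Let $C_3$ be the constant in (4). Fix the smallest $s\ge1$ with $2^s\ge e^2C_3$, and put $n'=\lfloor n/4^s\rfloor$. On each cell of the $2^s$-partition, let $Q$ be a polynomial of degree less than $n'$ that interpolates $G^\infty$ at the first $n'$ points, or at all points if the cell is smaller. At offset $y<L/2^s$ from the start of the cell, Newton's remainder formula gives

$$|G_l^\infty-Q_l|\le\binom y{n'}\max|\Delta^{n'}G^\infty|\le C\Big(\frac{eC_3y}L\Big)^{n'}\le Ce^{-n'}.$$

If $n'=0$, take $Q=0$. Now (4) and (12) give (10).

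For (11), let $G'$ be $G$ restricted to the range of summation. On each cell of the $n$-partition contained in that range, let $Q$ equal the value of $G^\infty$ at the first point of the cell. Let $Q=0$ elsewhere. On those cells, (4) gives $\|G'_l-Q_l\|_2\le C(1/n+M^{-1/2})$. At most one cell is cut by the range, and it has at most $2L/n$ points. Hence (12) gives

$$\|X_l\|_2^2\le C\big(n^{-2}+(nM)^{-1}\big).$$

Finally, each cell $I$ has $\mathbf w$-mass exactly $|I|/L\le2/n$. So $X_l$ varies by at most $C/n$ on $I$. With $l_I$ the first point of $I$,

$$\sum_lw_l|X_l|\le\sum_I\frac{|I|}L|X_{l_I}|+\frac Cn.$$

This proves (11). $\square$

### A.2 Proof of Theorem 4.6

Assume $\delta>0$. The case $\delta=0$ follows from continuity in $\delta$ with $\psi$ fixed, and Fatou's lemma.

**Step 1: decomposition.** Fix a client $i$, a step $k\le\tau T$ and a sample. We compare the models $\theta_i^k$ and $\bar\theta_i^k$. Write $\sum^*$ for $\eta\sum_{k'<k}\sum_{i'}a^{k,k'}_{i,i'}$, and define the accumulated gradient error

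$$p=p_i^k={\sum}^*\sum_lw_{i',l}\,|g^{k'}_{i',l}-\bar g^{k'}_{i',l}|_\infty .$$

We have $F_l-\bar F_l=\delta(D_l+P_l)$, where in case (a)

$$D_l=(\omega_l-\tfrac1L)\Psi_l(\cdot\,;\bar\theta_l),\qquad P_l=\omega_l\big[\Psi_l(\cdot\,;\theta_l)-\Psi_l(\cdot\,;\bar\theta_l)\big],$$

and in case (b), by (7) and linearity,

$$D_l=-{\sum}^*(w_{i',l}-\tfrac1L)\Psi_l(\cdot\,;\bar g^{k'}_{i',l}),\qquad P_l=-{\sum}^*w_{i',l}\Psi_l(\cdot\,;g^{k'}_{i',l}-\bar g^{k'}_{i',l}).$$

In case (a), (7) gives $\sum_l\omega_l|\theta_l-\bar\theta_l|_\infty\le p$. Thus in both cases, (6) and Lemma A.1 give

$$\|D_l\|_{C^1}\le C\lambda_l,\qquad\sum_l\|P_l\|_{C^1}\le Cp.$$

Define

$$X_l=\sum_{m<l}D_m(\bar h_m),\qquad Y_l=\sum_{m>l}\nabla D_m(\bar h_m)^\top\bar b_{m+1},\qquad Z=\sum_m\bar J_{m+1}D_m(\bar h_m),$$

and put $S=\sum_l\lambda_l(|X_l|+|Y_l|)$.

**Step 2: one forward and backward pass.** Let $e_l=h_l-\bar h_l$. Summing (1) gives

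$$e_l=\sum_{m<l}\big[F_m(h_m)-F_m(\bar h_m)\big]+\delta X_l+\delta\sum_{m<l}P_m(\bar h_m).$$

Hence $|e_l|\le\delta|X_l|+C\delta p+C\sum_{m<l}\lambda_m|e_m|$. Grönwall's inequality yields

$$\sum_l\lambda_l|e_l|\le C\delta(S+p).\tag{13}$$

For the output, linearize along the full run:

$$e_{l+1}=(I+\nabla\bar F_l(\bar h_l))e_l+\delta D_l(\bar h_l)+r_l,$$

where

$$r_l=\big[\bar F_l(h_l)-\bar F_l(\bar h_l)-\nabla\bar F_l(\bar h_l)e_l\big]+\delta\big[D_l(h_l)-D_l(\bar h_l)\big]+\delta P_l(h_l).$$

The first bracket is at most $C|e_l|^2/L$, and $|e_l|\le C\delta$ by Lemma A.1. Thus $|r_l|\le C\delta\lambda_l|e_l|+\delta\|P_l\|_{C^1}$. Since $e_{L+1}=\delta Z+\sum_l\bar J_{l+1}r_l$, (13) gives

$$|u-\bar u|=|e_{L+1}|/\delta\le|Z|+C(\delta S+p).\tag{14}$$

The backward state satisfies $b_l=b_{l+1}+\nabla F_l(h_l)^\top b_{l+1}$. Subtracting the recursion for $\bar b$ and summing gives

$$|b_{l+1}-\bar b_{l+1}|\le B|u-\bar u|+C\sum_m\lambda_m|e_m|+\delta|Y_l|+C\delta p+C\sum_{m>l}\lambda_m|b_{m+1}-\bar b_{m+1}|.$$

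Apply Grönwall's inequality backward in $l$, and use (13) and (14). This gives

$$|u-\bar u|+\sum_l\lambda_l\big(|h_l-\bar h_l|+|b_{l+1}-\bar b_{l+1}|\big)\le C(|Z|+\delta S+p).\tag{15}$$

**Step 3: integration errors.** The full run is independent of the selections. Therefore $X$, $Y$ and $Z$ are combinations of the sums in Lemma A.2, applied to the three sequences (3). In case (a), that lemma directly gives

$$\|Z\|_2+\delta\|S\|_2\le C\zeta_i,\qquad \zeta_i=\varepsilon(R).\tag{16}$$

In case (b), split $Z=\sum_{i'}Z^{(i')}$ by client, and do the same for $X$ and $Y$. The contribution of client $i'$ obeys (10) or (11), multiplied by

$$A_{i'}=\eta\sum_{k'<k}a^{k,k'}_{i,i'}\le H\alpha_{i'}+\eta(\tau-1)\mathbf 1\{i'=i\}.$$

Given the initialization, these contributions are independent and centered. Their squared $L^2$ norms therefore add. This bounds $Z$ and each $X_l$ and $Y_l$.

It remains to handle the random weights in $S$. The vector $(\lambda_l)$ is a nonnegative combination of $\mathbf 1/L$ and the $\mathbf w_{i'}$, with deterministic coefficients that sum to three. The sum $\sum_lw_{i',l}|X_l^{(i')}|$ is controlled by (11). The remainder $X_l-X_l^{(i')}$ is independent of $\mathbf w_{i'}$, so Jensen's inequality gives

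$$\Big\|\sum_lw_{i',l}|X_l-X_l^{(i')}|\Big\|_2^2\le\frac1L\sum_l\|X_l-X_l^{(i')}\|_2^2\le\frac1L\sum_l\|X_l\|_2^2.$$

The same holds for $Y$. Hence $\|Z\|_2+\delta\|S\|_2\le C(\sum_{i'}A_{i'}^2\varepsilon(R_{i'})^2)^{1/2}$. This gives the inequality in (16) with

$$\zeta_i=\Big(\sum_{i'}\alpha_{i'}^2\varepsilon(R_{i'})^2\Big)^{1/2}+\eta(\tau-1)\varepsilon(R_i).$$

**Step 4: accumulation over training.** By (2), for each sample,

$$|g_l-\bar g_l|_\infty\le C\big(|h_l-\bar h_l|+|b_{l+1}-\bar b_{l+1}|+|\theta_l-\bar\theta_l|_\infty\big).$$

The last term is absent in case (b). In case (a), its $\omega$-weighted sum is at most $p$. Averaging over the mini-batch and using (15) and (16), we get

$$\Big\|\sum_lw_{i,l}|g^k_{i,l}-\bar g^k_{i,l}|_\infty\Big\|_2\le C(\|p_i^k\|_2+\zeta_i).$$

Put $\pi_k=\sum_i\alpha_i\|p_i^k\|_2$ and $\zeta=\sum_i\alpha_i\zeta_i$. Since $\sum_i\alpha_ia^{k,k'}_{i,i'}=\alpha_{i'}$,

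$$\pi_k\le C\eta\sum_{k'<k}(\pi_{k'}+\zeta).$$

As $\eta k\le H$, it follows that $\pi_k\le C\zeta$. At $k=\tau t$, every client holds the global model. Taking $L^2$ norms in (15) and averaging over $i$ gives $\|u^t(x)-\bar u^t(x)\|_2\le C\zeta$. This proves (a) and (b).

For (c), Lemma A.1 holds for arbitrary weights. The conclusions of Lemma 4.4 then hold with $G^\infty=0$ and with $M$ replaced by one. The rest of the proof is unchanged. $\square$

### A.3 Proof of Theorem 4.8

At $\delta=0$, the quantities $h_l$ and $J_l$ do not depend on $\theta$, and $u$ is affine in $\theta$. Define

$$K_l(x,x')=J_{l+1}(x)\Big[\frac1M\sum_j\partial_\theta\psi(h_l(x),z_{l,j})\,\partial_\theta\psi(h_l(x'),z_{l,j})^\top\Big]J_{l+1}(x')^\top.$$

Put $K^i=\sum_lw_{i,l}K_l$ and $K=\frac1L\sum_lK_l$. These kernels are bounded by $C$.

For a unit vector $e$, the sequence $K_l(x,x')e$ is the third sequence in (3), for a one-step run with loss $\langle e,u\rangle$ on input $x'$. Thus (10) gives

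$$\|(K^i-K)(x,x')e\|_2\le C\varepsilon(R_i),\tag{17}$$

with constants independent of $\eta\tau T$.

Let $r^t(\xi)=\nabla\ell(u^t(x);\xi)$. A local step of client $i$ changes $u(x)$ by the batch average of $-\eta K^i(x,x')\nabla\ell(u(x');\xi')$. All predictors in the epoch, and also $u^{t+1}$, are therefore uniformly within $C\eta\tau$ of $u^t$. Conditionally on the start of the epoch,

$$\mathbb E_t[u^{t+1}(x)-u^t(x)]=-\eta\tau\sum_i\alpha_i\mathbb E_{\xi'\sim\mathcal D_i}K^i(x,x')r^t(\xi')+O(\eta^2\tau^2).$$

We have $\mathbb E_{\xi,\xi'\sim\mathcal D}\,r^t(\xi)^\top K(x,x')r^t(\xi')=\|\nabla f(\theta^t)\|^2$. Moreover, $|r^t|\le B$, and $r^t$ lies in the span of $m$ fixed coordinate vectors $e_1,\dots,e_m$. Smoothness of the loss gives

$$\mathbb E_tf(\theta^{t+1})\le f(\theta^t)-\eta\tau\|\nabla f(\theta^t)\|^2+C\eta^2\tau^2+B^2\eta\tau\sum_i\alpha_i\,\mathbb E_{\xi\sim\mathcal D,\,\xi'\sim\mathcal D_i}\Big(\sum_{s\le m}|(K^i-K)(x,x')e_s|^2\Big)^{1/2}.$$

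Take expectations, apply (17), sum over $t$, and use $f\ge0$. $\square$

## B Lower Bounds: Full Proofs

Put $t_l=(l-1)/L$, and let $e_i$ denote coordinate vectors. All units below satisfy Assumption 4.1 with absolute constants.

### B.1 Proof of Theorem 5.1

Every loss below is linear with a gradient of unit norm. In the single step of the full run, $b_l$ equals this gradient at every layer. Clipping therefore only multiplies the step by $\gamma=(1+\beta^{-2})^{-1/2}\in[2^{-1/2},1]$. We give one instance for each term. Choosing the instance with the largest bound then gives the sum, up to a constant factor.

**The exponential term.** Let $h=(s,y)\in\mathbb R\times\mathbb R^N$, $\phi=(1,0)$ and $\psi=(0,\sigma(s)\theta)$. Here $\theta\in\mathbb R^N$ and $\sigma$ is the logistic function. Client $i$ has input $0$ and loss $-y_i$. At every model, its gradients are multiples of $e_i$.

Test on inputs $(-\log\zeta,0)$, with $\zeta$ uniform on $[1,2]$. Put $a_l=e^{t_l}$. The $y_i$-coordinate of the full predictor is

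$$\bar u_i(\zeta)=\frac{\gamma\alpha_i}L\sum_l\frac{\sigma(t_l)a_l}{\zeta+a_l}.$$

For a gradient-span method, $u_i$ is a linear combination of the functions $1/(\zeta+a_m)$ with $m$ in a set $\mathcal S$. We may assume $|\mathcal S|=R:=R_i$. This is rational approximation of a Markov function, and we use the classical positivity argument.

Let $Q(\zeta)=\prod_{m\in\mathcal S}(\zeta+a_m)$. Let $\mathcal L$ be the divided difference on $2R+1$ points of $[1,2]$ with spacing $1/(2R+1)$. It annihilates $Q^2u_i$, which is a polynomial of degree less than $2R$. Polynomial division also gives

$$\mathcal L\Big[\frac{Q(\zeta)^2}{\zeta+a_l}\Big]=\frac{Q(-a_l)^2}{\prod_k(\zeta_k+a_l)}\ge5^{-2R-1}Q(-a_l)^2.$$

We have $|a_l-a_m|\ge|l-m|/L$ and $\sum_{k=1}^L\log(L/k)\le L$. So the average of $-\log|Q(-a_l)|$ over $l\notin\mathcal S$ is at most $2RL/(L-R)\le4R$. Jensen's inequality gives $\frac1L\sum_lQ(-a_l)^2\ge\frac12e^{-8R}$. Therefore

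$$\mathcal L[Q^2(\bar u_i-u_i)]\ge\alpha_ie^{-CR}.$$

On the other hand, $|Q|\le5^R$ on $[1,2]$. The absolute values of the coefficients of $\mathcal L$ sum to

$$4^R(2R+1)^{2R}/(2R)!\le4^Re^{2R+1}.$$

Thus $|\bar u_i-u_i|\ge\alpha_ie^{-CR}$ at one of the nodes, with a larger $C$. Integrating over translations of the nodes and summing over $i$ gives $\mathrm{Err}^2\ge\sum_i\alpha_i^2e^{-CR_i}$.

**The width term.** Let $z=e_0+e_I$, with $I$ uniform on $\{1,\dots,(LM)^2\}$. Let $h$ be a matrix with $N$ columns, let $\phi=0$, and let $\psi=\mathsf n(z)\theta^\top$ with $\theta\in\mathbb R^N$. All inputs are zero, and client $i$ has loss $-u_{0,i}$. Its gradients are again multiples of $e_i$. Column $i$ of the full predictor is

$$\frac{\gamma\alpha_i}3\Big(e_0+\frac1{LM}\sum_{l,j}e_{I_{l,j}}\Big).$$

With probability at least $1/2$, the indices $I_{l,j}$ are distinct. For a gradient-span method, column $i$ lies in the span of the vectors $e_0+e_{I_{l,j}}$ with $l$ in a set $\mathcal S$ of size $R_i$. The vector $e_0-\sum_{l\in\mathcal S}\sum_je_{I_{l,j}}$ is orthogonal to this span and has norm $\sqrt{MR_i+1}$. The error in column $i$ is therefore at least

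$$\frac{\gamma\alpha_i(1-R_i/L)}{3\sqrt{MR_i+1}}.$$

Together with the first instance, this proves (b).

For $N=1$, both arguments apply to every model that changes $R$ layers. Giving all clients that same sample yields the first and third terms in (a).

**The nonlinear term.** Let $\delta>0$, and use complex notation for $\mathbb R^2$. Take $\phi=0$ and $\psi=\theta\,\mathrm i\,\mathsf n(h)$, with $\theta\in\mathbb R$. The training and test input is $1$, and the loss is $-\mathrm{Im}\,u$.

Whatever its gain and parameters, a layer multiplies the state by $1+\mathrm i\tan\vartheta_l$ for some $|\vartheta_l|<\pi/2$. If at most $R$ layers are changed, the output $h$ satisfies

$$\log|h|=-\sum_l\log\cos\vartheta_l\ge\frac12\sum_l\vartheta_l^2\ge\frac{(\mathrm{Arg}\,h)^2}{2R}.\tag{18}$$

The full run gives $\bar\theta_{l,j}=\gamma/\sqrt2$. With $a=\gamma\delta/\sqrt2$, its angles satisfy

$$\tan\bar\vartheta_l=\frac a{L\sqrt{1+|\bar h_l|^2}}.$$

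Hence $0\le\log|\bar h_l|\le a^2/(4L)$ for all $l\le L+1$, and $a/(2L)\le\bar\vartheta_l\le a/L$. In particular, $a/2\le\mathrm{Arg}\,\bar h_{L+1}\le a$.

Suppose that $|h-\bar h_{L+1}|\le a^2/(256R)$. The principal logarithm is 2-Lipschitz on this disc. Thus $\mathrm{Arg}\,h\ge a/4$, and since $L\ge16R$,

$$\log|h|\le\frac{a^2}{64R}+\frac{a^2}{128R}<\frac{a^2}{32R}.$$

This contradicts (18). Therefore $|u-\bar u|\ge a^2/(256R\delta)\ge c\delta/R$, which completes (a).

**Disjoint selections.** Let $\phi(h,z)=(\sin z_1,\sin z_2,\sin z_1\sin z_2)$, with all pre-trained weights and inputs equal to zero. Tune all parameters, and give client $i\in\{1,2\}$ the loss $-u_i$. Its gradients are multiples of $e_i$ at every model.

Under disjoint selections, every unit has a zero coordinate in $\theta$. Hence $u_3=0$ for all gains. The full run gives $\bar\theta=(\gamma/2,\gamma/2)$, so

$$\bar u_3=\sin^2(\gamma\delta/2)/\delta\ge c\delta.$$

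This proves (c). $\square$

### B.2 Proof of Proposition 5.2

Let $h=(s,a,y)$ and $\phi=(1,0,0)$, and take

$$\psi=\big(0,\ 0,\ [\cos s+(1-\cos s)\sin a]\,\theta\big),\qquad\theta\in\mathbb R.$$

Two equally weighted clients have inputs $(0,\pm\pi/6,0)$ and losses $\log(1+e^{\mp y})$. All units of a layer stay equal, so we treat $\theta_l$ as a scalar.

Put $\chi_\pm(s)=\cos s\pm\frac12(1-\cos s)$. The two predictions are $y_\pm=\frac1L\sum_l\chi_\pm(t_l)\theta_l$. The layer gradients are $\mp p_\pm\chi_\pm(t_l)$, where $p_\pm=\sigma(\mp y_\pm)>0$.

Both $\chi_\pm$ are positive, at most one and strictly decreasing on $[0,1]$. At every model, choosing layers $1,\dots,R$ for both clients uniquely maximizes the gradient term of (P1). It also makes the penalty zero. This choice is therefore made in every epoch, and $\frac1L\sum_l|\theta_l|\le\eta\tau t$. For $\eta\tau t\le(L/R)^2$,

$$y_+-y_-=\frac1L\sum_{l\le R}(1-\cos t_l)\theta_l\le\frac{R^2}{2L^2}\,\eta\tau t\le\frac12.$$

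It follows that $\max\{p_+,p_-\}\ge\sigma(-1/4)$. Finally,

$$\|\nabla f\|^2=\frac1{4L}\sum_l\big(p_+\chi_+(t_l)-p_-\chi_-(t_l)\big)^2.$$

The functions $\chi_\pm$ span the same space as $1$ and $\cos$. Their normalized Gram matrix on the grid $(t_l)$ is positive definite for each $L\ge2$, and it converges to a positive definite matrix as $L\to\infty$. Its smallest eigenvalue is thus bounded below by an absolute constant, which gives $\|\nabla f\|\ge c$. $\square$
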